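\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\err}{\mathsf{e}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{open}{Problem}

\begin{document}

\title[Local minima of the MMD to a Gaussian]{Local minima of the maximum mean discrepancy to a Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximum mean discrepancy, interacting particles, optimization landscape, gradient descent, quantization}

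\begin{abstract}
We study the maximum mean discrepancy between $n$ equally weighted particles and an isotropic Gaussian, for inverse multiquadric kernels of any bandwidth in dimension $d\geq8$. We prove that every local minimum has discrepancy $(\log n)^{O(1)}/n$, far below the Monte Carlo rate, and that polynomially many particles in $d$ suffice to exclude bad local minima. Gradient descent with an arbitrarily small weight decay attains these bounds from almost every initialization.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Outline}

A common way to make a cloud of points follow a prescribed law is to run gradient descent on the \emph{maximum mean discrepancy} (MMD) \cite{GBR12} between the cloud and that law. In representation learning the law is usually an isotropic Gaussian. Wasserstein auto-encoders \cite{TBGS18}, for instance, penalize the MMD between the latent codes and a Gaussian prior, with the kernel $C/(C+|x-y|^2)$. The same loss is used to build cubature rules \cite{XKS22,CKK25}.

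The loss is convex as a function of the measure, but not as a function of the positions of the particles. Whether descent reaches the target is therefore a question about local minima. It was raised by Arbel, Korba, Salim and Gretton \cite{AKSG19}, who proved convergence under a condition on the whole trajectory and proposed to inject noise. Their guarantee for the noisy scheme, and its finite-particle version in \cite{CKK25}, again rest on a condition along the trajectory. Xu, Korba and Slep\v{c}ev \cite{XKS22} showed that, for smooth kernels, \emph{global} minimizers have discrepancy at most $1/n$ up to logarithms. This leaves open the quality of the configurations that an algorithm finds.

Unconditional results are known in other settings. For the singular Coulomb kernel, the mean-field flow on a closed manifold converges globally \cite{BV23,CCCF26}, whereas for smoother Sobolev kernels the result of \cite{CCCF26} is local. Energy kernels are studied in \cite{RSW26}. Closest to our question, Logarajah, Knoblauch and Sharrock \cite{LKS26} show that local minima have small error for large $n$ when the particles also carry \emph{trainable weights}. Latent codes carry no such weights. For equal weights and a smooth kernel on $\R^d$, $d\geq2$, we know of no published result showing that the error of local minima tends to zero, even for a Gaussian target.

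We settle this question for isotropic Gaussian targets and the kernels $(c^2+|x-y|^2)^{-\gamma}$, for all $c>0$, $0<\gamma\leq1$ and $d\geq8$. This covers the kernel and both latent dimensions ($8$ and $64$) of \cite{TBGS18}. The rate known for global minimizers turns out to hold, up to logarithms, at every second-order critical point. The paper has three parts.

\subsubsection*{Part~\ref{part:setting}: Setting}
We introduce the particle system and state the results: a bound that is polynomial in the dimension (Theorem~\ref{thm:poly}), the rate $(\log n)^{O(1)}/n$ (Theorem~\ref{thm:rate}), and their consequences for gradient descent (Corollary~\ref{cor:gd}).

\subsubsection*{Part~\ref{part:landscape}: The landscape}
At a local minimum, diffusing the particles cannot appreciably lower the loss. In Section~\ref{sec:diffusion} we exhibit a diffusion that preserves the Gaussian and contracts the MMD, which answers the question in the mean-field limit. Its coefficients grow at infinity, so we control distant particles in Section~\ref{sec:outer}. The two theorems are proved in Sections~\ref{sec:poly} and~\ref{sec:rate}.

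\subsubsection*{Part~\ref{part:questions}: Further questions}
We list the cases that our argument does not reach.

\part{Setting}\label{part:setting}

\section{The particle system}

\subsection{The loss}
Throughout the paper $d\geq8$, $c>0$, $\gamma\in(0,1]$, and
\[
\rho(x,y)=c^2+|x-y|^2,\qquad k=\rho^{-\gamma},\qquad q=2\gamma+2\in(2,4].
\]
The target is $\pi=\mathcal N(0,I_d)$. Other means and isotropic variances reduce to this case by translating and rescaling. For a finite signed measure $\sigma$ we set $\|\sigma\|^2=\iint k\diff\sigma\diff\sigma$. Given $x_1,\ldots,x_n\in\R^d$, let
\[
\mu=\frac1n\sum_{i=1}^n\delta_{x_i},\qquad \nu=\mu-\pi,\qquad f(x)=\int k(x,y)\diff\nu(y).
\]
Then $\|\nu\|$ is the MMD and $f$ is its \emph{witness function}. We allow a weight decay $\lambda\geq0$ and consider
\[
\F_\lambda(x_1,\ldots,x_n)=\frac n2\|\nu\|^2+\frac\lambda2\sum_{i=1}^n|x_i|^2 .
\]
Differentiating gives $\nabla_{x_i}\F_\lambda=\nabla f(x_i)+\lambda x_i$ and
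\begin{equation}\label{eq:hessian}
\nabla^2\F_\lambda[v,v]=\sum_{i}v_i^\top\nabla^2f(x_i)v_i+\lambda|v|^2+\frac1n\sum_{i,j}v_i^\top\nabla_x\nabla_yk(x_i,x_j)v_j .
\end{equation}

\begin{definition}
A configuration is \emph{$\varepsilon$-stable} if $|\nabla\F_\lambda|\leq\varepsilon$ and $\nabla^2\F_\lambda\succeq-\varepsilon I$ there.
\end{definition}

Every local minimum is $0$-stable. The second-order condition cannot be dropped from what follows, since $x_1=\cdots=x_n=0$ is a critical point for every $n$.

We set $\Lambda=d+c+c^{-1}$. The notation $A\lesssim B$ means $A\leq C\Lambda^KB$, where $C$ depends only on $\gamma$ and $K$ is a numerical constant.

\subsection{Main results}
Both theorems include the case $\lambda=\varepsilon=0$, and hence all local minima of the MMD itself.

\begin{theorem}\label{thm:poly}
Let $n\geq2$ and $0\leq8\varepsilon\leq\lambda\leq n^{-2}$. Every $\varepsilon$-stable configuration satisfies
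\[
\|\mu-\pi\|^2\lesssim n^{-\frac{\gamma}{1+\gamma}}.
\]
\end{theorem}

In fixed dimension the decay is much faster.

\begin{theorem}\label{thm:rate}
There exists $C=C(d,c,\gamma)$ such that, under the assumptions of Theorem~\ref{thm:poly}, every $\varepsilon$-stable configuration satisfies
\[
\|\mu-\pi\|\leq C\,\frac{(\log n)^{p}}{n},\qquad p=\frac{2(d+1)(d+2)}{\gamma}.
\]
\end{theorem}

For comparison, $n$ independent samples from $\pi$ have discrepancy of order $n^{-1/2}$. We have not optimized $p$.

\begin{corollary}\label{cor:gd}
Let $n\geq2$ and $L=\sup\|\nabla^2\F_\lambda\|_{\mathrm{op}}$.
\begin{enumerate}
\item Let $0<\lambda\leq n^{-2}$ and fix a step size in $(0,1/L)$. For Lebesgue almost every initialization, gradient descent on $\F_\lambda$ converges, and its limit satisfies the bounds of Theorems~\ref{thm:poly} and~\ref{thm:rate}. For $\lambda=0$ the same holds unless the iterates tend to infinity.
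\item Let $\lambda=n^{-2}$ and $\delta\in(0,1)$. From any initialization with $\max_i|x_i|\leq n$, the perturbed gradient descent of \cite{JGN17} returns a configuration satisfying both bounds, with probability at least $1-\delta$, after $\lesssim n^9\log^4(n/\delta)$ gradient evaluations.
\end{enumerate}
\end{corollary}

The corollary follows from the theorems and standard results; see Appendix~\ref{app:gd}.

\part{The landscape}\label{part:landscape}

\section{A diffusion that contracts the discrepancy}\label{sec:diffusion}

Suppose for a moment that every particle sits at a local minimum of $f$. Then $\int\T f\diff\mu\geq0$ for every diffusion generator $\T$. If $\T$ preserves $\pi$, then also $\int\T f\diff\nu\geq0$. The left-hand side is a quadratic form in $\nu$, and we look for a generator that makes it negative definite.

Characterizing a law by a generator is the idea behind Stein's method \cite{Bar90}. The obvious candidate is the Ornstein--Uhlenbeck generator $\Delta-x\cdot\nabla$. Testing against it amounts to tracking the entropy and the second moment, as Cozzi and Santambrogio \cite{CS24} do for the sliced-Wasserstein flow. It is not enough here, because its linear drift shrinks all distances and so increases the energy of a decaying kernel. We use a cubic drift instead, together with a weighted diffusion along spheres. The latter averages the second variation over infinitesimal rotations, a device used for particles on the sphere in \cite[Appendix~B]{GLPR23}.

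\subsection{The generator}
Let $\Omega_{ab}=x_a\partial_b-x_b\partial_a$ and
\[
\Delta_{\mathbb S}=\sum_{a<b}\Omega_{ab}^2=\tr\big((|x|^2I_d-xx^\top)\nabla^2\big)-(d-1)\,x\cdot\nabla .
\]
Define
\begin{equation}\label{eq:T}
\T=(c^2+|x|^2)\Delta+(2-c^2-|x|^2)\,x\cdot\nabla+\frac{c^2+2|x|^2}{q}\,\Delta_{\mathbb S}.
\end{equation}
Thus $\T g=\tr(A\nabla^2g)+b\cdot\nabla g$, where
\begin{equation}\label{eq:coeff}
A(x)\succeq0,\qquad \tr A(x)\lesssim(1+|x|)^4,\qquad |b(x)|\lesssim(1+|x|)^3.
\end{equation}
Applied to $g$, the first two terms of \eqref{eq:T} give $\pi^{-1}\mathrm{div}\big(\pi\,(c^2+|x|^2)\nabla g\big)$, and the last one has zero mean on every sphere centered at the origin. Therefore
\begin{equation}\label{eq:stein}
\int\T g\diff\pi=0
\end{equation}
for every smooth $g$ with bounded first and second derivatives. We write $\T_x$ and $\T_y$ for the action of $\T$ on each variable of a kernel.

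\begin{proposition}[Contraction]\label{prop:contraction}
Let $\theta=\gamma(d+c^2-2\gamma)$. For every signed measure $\sigma$ with $\int(1+|x|^4)\diff|\sigma|<\infty$,
\begin{equation}\label{eq:contraction}
\iint\T_xk\diff\sigma\diff\sigma\leq-\theta\|\sigma\|^2+\gamma\iint\rho^{1-\gamma}\diff\sigma\diff\sigma .
\end{equation}
If $\sigma$ has total mass zero, the last integral is non-positive.
\end{proposition}

\begin{proof}
Write $X=|x|^2$, $Y=|y|^2$, $P=x\cdot y$, $z=x-y$ and $W=XY-P^2$, so that $X+Y+c^2=\rho+2P$.

\subsubsection*{Step 1. An identity}
Direct differentiation gives
\[
\nabla_xk=-2\gamma\rho^{-\gamma-1}z,\qquad \Delta k=-2\gamma B,\qquad \Delta_{\mathbb S}k=-2\gamma S,
\]
where the last two formulas hold in either variable, and
\[
B=(d-q)\rho^{-\gamma-1}+qc^2\rho^{-\gamma-2},\qquad S=(d-1)P\rho^{-\gamma-1}-qW\rho^{-\gamma-2}.
\]
Hence
\begin{equation}\label{eq:Tk}
\frac{\T_xk}{2\gamma}=-(c^2+X)B+(X+c^2-2)(x\cdot z)\rho^{-\gamma-1}-\frac{c^2+2X}{q}S .
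\end{equation}
We add the same expression with $x$ and $y$ exchanged. Since
\[
(Xx-Yy)\cdot z=X^2+Y^2-(X+Y)P=|z|^4+3P|z|^2-2W
\]
and $|z|^2=\rho-c^2$, the kernel $h=(\T_xk+\T_yk)/(2\gamma)$ equals
\[
-(c^2+\rho+2P)B+\big[(\rho-c^2)(\rho-2+3P)-2W\big]\rho^{-\gamma-1}-\frac2q(\rho+2P)S .
\]
The weight of $\Delta_{\mathbb S}$ in \eqref{eq:T} is chosen so that
\[
-\frac2q\rho S=-\frac{2(d-1)}qP\rho^{-\gamma}+2W\rho^{-\gamma-1}
\]
cancels the term $-2W\rho^{-\gamma-1}$. Collecting what remains, we find
\begin{equation}\label{eq:identity}
h=\rho^{1-\gamma}-(d+c^2-2\gamma)\,k-J,
\end{equation}
where
\begin{align*}
J={}&(d-2)c^2\rho^{-\gamma-1}+qc^4\rho^{-\gamma-2}\\
&+P\left[2B+\Big(\frac{2(d-1)}q-3\Big)\rho^{-\gamma}+3c^2\rho^{-\gamma-1}+\frac4qS\right].
\end{align*}

\subsubsection*{Step 2. Signs}
For $s>0$ the kernel
\begin{equation}\label{eq:mixture}
\rho^{-s}=\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}e^{-c^2\tau}e^{-\tau|x-y|^2}\diff\tau
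\end{equation}
is a mixture of Gaussian kernels, hence positive semidefinite. So is $B$, because $d\geq q$. The rotation invariance of $k$ gives $\Omega^x_{ab}k=-\Omega^y_{ab}k$, so that
\[
2\gamma S=\sum_{a<b}\Omega_{ab}^x\Omega_{ab}^yk
\]
is positive semidefinite too. Finally $P$ is positive semidefinite, and $2(d-1)/q\geq3$. By the Schur product theorem $J$ is positive semidefinite. Since $\iint\T_xk\diff\sigma\diff\sigma=\gamma\iint h\diff\sigma\diff\sigma$, the identity \eqref{eq:identity} yields \eqref{eq:contraction}.

For the last claim, $\rho^{1-\gamma}$ is constant if $\gamma=1$. If $\gamma<1$, it is a positive multiple of $\int_0^\infty(1-e^{-\tau\rho})\tau^{\gamma-2}\diff\tau$, and $\iint(1-e^{-\tau\rho})\diff\sigma\diff\sigma\leq0$ when $\sigma$ has mass zero.
\end{proof}

\begin{remark}[The mean-field landscape]\label{rem:meanfield}
Let $\mu$ be any probability measure with a finite fourth moment, and suppose that $\nabla f=0$ and $\nabla^2f\succeq0$ hold $\mu$-almost everywhere. By \eqref{eq:coeff}, \eqref{eq:stein} and Proposition~\ref{prop:contraction},
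\[
0\leq\int\T f\diff\mu=\iint\T_xk\diff\nu\diff\nu\leq-\theta\|\nu\|^2 .
\]
Hence $\mu=\pi$.
\end{remark}

\subsection{Truncation}
For finite $n$, the last term of \eqref{eq:hessian} allows $\nabla^2f(x_i)$ to have negative eigenvalues of order $1/n$, and $\T$ multiplies these by up to $|x_i|^4$. We therefore apply $\T$ only inside a ball. Given $R_1\geq1$, write $\mu=\mu'+\mu''$, where $\mu'$ is the restriction of $\mu$ to $\{|x|\leq R_1\}$, and set $\nu'=\mu'-\pi$.

\begin{lemma}\label{lem:master}
Let $G=\T_xk-2\gamma\rho^{1-\gamma}$. For every configuration,
\begin{equation}\label{eq:master}
\frac\theta2\|\nu\|^2\leq-\int\T f\diff\mu'+\iint G(x,y)\diff\nu'(x)\diff\mu''(y)+\theta c^{-2\gamma}\mu''(\R^d)^2 .
\end{equation}
Moreover, for all $x,y\in\R^d$,
\begin{equation}\label{eq:pointwise}
|\T_xk(x,y)|\lesssim(1+|x|)^4,\qquad G(x,y)\leq\T_xk(x,y)\lesssim(1+|x|)^{2-2\gamma}.
\end{equation}
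\end{lemma}

\begin{proof}
By \eqref{eq:stein},
\[
\int\T f\diff\mu'=\iint\T_xk\diff\nu'\diff\nu'+\iint\T_xk\diff\nu'(x)\diff\mu''(y).
\]
Since $\nu=\nu'+\mu''$ has mass zero and $\mu''\geq0$,
\[
0\geq\iint\rho^{1-\gamma}\diff\nu\diff\nu\geq\iint\rho^{1-\gamma}\diff\nu'\diff\nu'+2\iint\rho^{1-\gamma}\diff\nu'\diff\mu''.
\]
Applying \eqref{eq:contraction} to $\nu'$ thus gives $\int\T f\diff\mu'\leq-\theta\|\nu'\|^2+\iint G\diff\nu'\diff\mu''$. Together with $\frac12\|\nu\|^2\leq\|\nu'\|^2+\|\mu''\|^2$ and $k\leq c^{-2\gamma}$, this is \eqref{eq:master}.

The first bound in \eqref{eq:pointwise} follows from \eqref{eq:coeff}, and it implies the second when $X\leq c^2+2$. Suppose that $X\geq c^2+2$. From $P=X-x\cdot z$ and $W=X|z|^2-(x\cdot z)^2\leq X\rho$ we get
\[
S\geq\rho^{-\gamma-1}\big[(d-1-q)X-(d-1)|x||z|\big].
\]
In \eqref{eq:Tk} we have $B\geq0$, $0\leq X+c^2-2\leq2X$, and $X/2\leq(c^2+2X)/q\leq3X/2$. As $d-1-q\geq d/3$, it follows that
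\[
\T_xk\leq2\gamma d\,\rho^{-\gamma-1}|x|^3\Big(2|z|-\frac{|x|}6\Big).
\]
The right-hand side is negative unless $|z|\geq|x|/12$. In that case it is at most $4d|x|^3|z|^{-2\gamma-1}\lesssim|x|^{2-2\gamma}$.
\end{proof}

\section{The outermost particle}\label{sec:outer}

To use \eqref{eq:master} we need to control the tails of $\mu$. Seen from far away, $\pi$ looks like a point mass at the origin. We show that a distant particle can be stable only if $\mu$ looks the same.

Fix $x\in\R^d$ with $R=|x|>0$, and let $\Pi$ be the orthogonal projection onto $x^\perp$. For a smooth function $g$ set
\[
\mathsf L g=\frac{q-1}{q(d-1)}R^2\tr\big(\Pi\nabla^2g(x)\big)-x\cdot\nabla g(x).
\]
The coefficient is chosen so that $y\mapsto\mathsf Lk(\cdot,y)$ peaks near the origin.

\begin{lemma}\label{lem:barrier}
There exists $C_*\geq1$, depending only on $\gamma$, with the following property. If $R\geq C_*c$, there are $M\geq\frac15$ and $y_*\in\R^d$ with $|y_*|\leq c$ such that
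\[
\Psi(y)=R^2\Big(M-\frac{R^{2\gamma}}{2\gamma}\,\mathsf Lk(\cdot,y)\Big)
\]
satisfies:
\begin{enumerate}
\item[(a)] $\Psi(y)\geq|y-y_*|^2/C_*$ for $|y|\leq R$;
\item[(b)] $\Psi$ extends holomorphically to $\{y\in\mathbb C^d:|y|<R/8\}$, where it obeys $|\Psi(y)|\leq C_*(c+|y|)^2$;
\item[(c)] $0\leq\Psi(y)\leq C_*(\Lambda+|y|)^{10}$ for all $y\in\R^d$.
\end{enumerate}
\end{lemma}

The proof is a two-variable computation, given in Appendix~\ref{app:barrier}.

\begin{lemma}\label{lem:outer}
Let $0\leq8\varepsilon\leq\lambda$, and let $x_i$ be a particle of largest norm $R$ in an $\varepsilon$-stable configuration. If $R\geq\max\{1,C_*c\}$, then the function $\Psi$ associated with $x=x_i$ satisfies
\begin{equation}\label{eq:outer}
\frac1n\sum_{j\neq i}\Psi(x_j)+\frac{R^2}{5n}\leq\int\Psi\diff\pi .
\end{equation}
For every value of $R$, we have $\int|y|^2\diff\mu\lesssim1$.
\end{lemma}

\begin{proof}
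Let $g=f-\frac1nk(\cdot,x_i)$. The gradient and Hessian of $\F_\lambda$ in the variable $x_i$ are $\nabla g(x_i)+\lambda x_i$ and $\nabla^2g(x_i)+\lambda I_d$. Stability therefore gives
\[
\mathsf Lg\geq-\frac{q-1}qR^2(\lambda+\varepsilon)+\lambda R^2-\varepsilon R\geq\Big(\frac\lambda4-2\varepsilon\Big)R^2\geq0 .
\]
This reads $\frac1n\sum_{j\neq i}(MR^2-\Psi(x_j))\geq MR^2-\int\Psi\diff\pi$, which implies \eqref{eq:outer}. The right-hand side of \eqref{eq:outer} is $\lesssim1$ by (c), so the moment bound follows from (a). If $R<\max\{1,C_*c\}$, the moment bound is immediate.
\end{proof}

\section{A bound that is polynomial in the dimension}\label{sec:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We bound the three terms in \eqref{eq:master}. Since $\nabla_x\nabla_yk(x,x)=2\gamma c^{-q}I_d$, stability and the diagonal blocks of \eqref{eq:hessian} give
\begin{equation}\label{eq:single}
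|\nabla f(x_i)|\leq\frac{1+|x_i|}{n^2},\qquad \nabla^2f(x_i)\succeq-\Big(\frac{2\gamma c^{-q}}n+\frac2{n^2}\Big)I_d .
\end{equation}
By \eqref{eq:coeff} and Lemma~\ref{lem:outer},
\[
-\int\T f\diff\mu'\lesssim\frac1n\int(1+|x|)^4\diff\mu'\lesssim\frac{R_1^2}n .
\]
Now let $|y|>R_1$. By \eqref{eq:pointwise} we have $\int G(\cdot,y)\diff\mu'\lesssim|y|^{2-2\gamma}$, and by \eqref{eq:stein},
\[
-\int G(\cdot,y)\diff\pi=2\gamma\int\rho(\cdot,y)^{1-\gamma}\diff\pi\lesssim|y|^{2-2\gamma}.
\]
By the moment bound, the second term in \eqref{eq:master} is thus $\lesssim R_1^{-2\gamma}$, and the third is $\lesssim R_1^{-4}$. Since $\theta\geq6\gamma$, we obtain
\[
\|\nu\|^2\lesssim R_1^2/n+R_1^{-2\gamma},
\]
and it remains to take $R_1=n^{1/(2+2\gamma)}$.
\end{proof}

\section{Beyond the Monte Carlo rate}\label{sec:rate}

In this section and in Appendix~\ref{app:fourier}, $C$ denotes constants that depend only on $(d,c,\gamma)$. We set
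\[
\err=\|\nu\|+\frac1n .
\]
The aim is to gain a factor $\err$ in the first term of \eqref{eq:master}, and a factor $\err^2$ in the other two. The first gain comes from moving many particles at once. For a symmetric matrix $H$, let $\tr H_-$ be the sum of the absolute values of its negative eigenvalues.

\begin{lemma}\label{lem:collective}
Under the assumptions of Theorem~\ref{thm:poly}, every $\varepsilon$-stable configuration satisfies, for all $R_1\geq1+\log n$,
\[
\sum_{i:\,|x_i|\leq R_1}\tr\big(\nabla^2f(x_i)\big)_-\leq CR_1^{2d}\,\err .
\]
\end{lemma}

The second gain comes from the fact that the MMD controls the integrals of slowly varying functions.

\begin{lemma}\label{lem:cutoff}
There exist $R_0$ with $1+C_*c+\log n\leq R_0\leq C\log n$, and a function $\chi:\R^d\to[0,1]$ equal to $1$ on $\{|x|\leq R_0\}$ and to $0$ on $\{|x|\geq2R_0\}$, with the following property. If $g$ is holomorphic on $\{\zeta\in\mathbb C^d:|\zeta|<3R_0\}$ and $|g|\leq N$ there, then for every configuration
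\[
\Big|\int g\chi\diff\nu\Big|\leq CNR_0^d\,\err .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:fourier}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $R_1=C_1R_0^{(d+1)/\gamma}$, where $C_1\geq24$ will be chosen at the end. The constants $C$ below do not depend on $C_1$. Since $R_0\geq\log n$, the Gaussian tail bound and Lemma~\ref{lem:cutoff} with $g=1$ give
\begin{equation}\label{eq:tails}
\int(1+|x|)^{10}(1-\chi)\diff\pi\leq\frac Cn,\qquad \int(1-\chi)\diff\mu\leq CR_0^d\,\err .
\end{equation}

\subsubsection*{Step 1. Particles outside the ball}
We claim that
\begin{equation}\label{eq:far}
\int|y|^2\diff\mu''\leq CR_0^{d+2}\,\err .
\end{equation}
We may assume that $\mu''\neq0$. The outermost particle $x_i$ then has norm $R\geq24R_0$, so that $\chi(x_i)=0$ and Lemma~\ref{lem:outer} applies. Subtracting $\int\Psi\chi\diff\mu$ from both sides of \eqref{eq:outer} gives
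\[
\frac1n\sum_{j\neq i}\big(1-\chi(x_j)\big)\Psi(x_j)+\frac{R^2}{5n}\leq-\int\Psi\chi\diff\nu+\int(1-\chi)\Psi\diff\pi .
\]
By Lemma~\ref{lem:barrier}(a), the left-hand side is at least $C^{-1}\int|y|^2\diff\mu''$. By (b), Lemma~\ref{lem:cutoff} applies to $\Psi$ with $N=CR_0^2$. By (c) and \eqref{eq:tails}, the last integral is at most $C/n$. This proves \eqref{eq:far}.

\subsubsection*{Step 2. Their interaction with the others}
Fix $|y|>R_1$. For $x\in\mathbb C^d$ with $|x|<3R_0\leq|y|/8$, the polynomial $\rho=c^2+\sum_a(x_a-y_a)^2$ satisfies $|y|^2/2\leq\mathrm{Re}\,\rho\leq|\rho|\leq C|y|^2$. Hence $G(\cdot,y)$ is holomorphic on this ball, where
\[
|G(x,y)|\leq C\big(R_0^4|y|^{-2\gamma-2}+R_0^3|y|^{-2\gamma-1}+|y|^{2-2\gamma}\big)\leq C|y|^{2-2\gamma}.
\]
Since $\chi\nu'=\chi\nu$, we can write
\[
\int G(\cdot,y)\diff\nu'=\int G\chi\diff\nu+\int G(1-\chi)\diff\mu'-\int G(1-\chi)\diff\pi .
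\]
We bound the first term by Lemma~\ref{lem:cutoff}. For the second, \eqref{eq:pointwise} gives $G\leq C|y|^{2-2\gamma}$ on the support of $\mu'$. For the third, it gives $|G|\leq C(1+|x|)^4|y|^{2-2\gamma}$. By \eqref{eq:tails}, the sum is at most $C|y|^{2-2\gamma}R_0^d\,\err$. Integrating in $y$ and using \eqref{eq:far}, we get
\[
\iint G\diff\nu'\diff\mu''\leq CR_0^{2d+2}R_1^{-2\gamma}\err^2=CC_1^{-2\gamma}\err^2 .
\]
Similarly, $\mu''(\R^d)^2\leq CR_0^{2d+4}R_1^{-4}\err^2\leq CC_1^{-4}\err^2$.

\subsubsection*{Step 3. Conclusion}
Since $A\succeq0$, we have $\tr(AH)\geq-\tr A\,\tr H_-$ for every symmetric $H$. By \eqref{eq:coeff}, Lemma~\ref{lem:collective} and the gradient bound in \eqref{eq:single},
\[
-\int\T f\diff\mu'\leq CR_1^4\Big(\frac{R_1^{2d}\,\err}n+\frac1{n^2}\Big)\leq CR_1^{2d+4}\,\frac{\err}n .
\]
We insert the three estimates in \eqref{eq:master} and use $\err^2\leq2\|\nu\|^2+2\err/n$. This gives
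\[
\err^2\leq CR_1^{2d+4}\,\frac\err n+CC_1^{-2\gamma}\err^2 .
\]
Choose $C_1$ so that $CC_1^{-2\gamma}\leq\frac12$. Then $\err\leq2CR_1^{2d+4}/n$, which is the stated bound.
\end{proof}

\part{Further questions}\label{part:questions}

\section{Other kernels, targets and dynamics}

\subsection{Light tails}
The slow decay of $k$ is used twice. It makes $\rho^{1-\gamma}$ conditionally negative definite in Proposition~\ref{prop:contraction}, and it gives the scale invariance at infinity behind Lemma~\ref{lem:barrier}. This agrees with the observation in \cite{TBGS18} that the Gaussian kernel fails to pull in outliers.

\begin{open}
Does Theorem~\ref{thm:rate} hold for $\gamma>1$, or for $d\leq7$? Does it hold for the Gaussian kernel, or for its sliced version used in \cite{BL25}?
\end{open}

\subsection{Anisotropic targets}
The spherical term of \eqref{eq:T} preserves only isotropic laws. A Gaussian with a general covariance is therefore covered only if the kernel uses the associated Mahalanobis distance.

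\begin{open}
With the Euclidean kernel, do all local minima converge to the target when the latter is an anisotropic Gaussian, or more generally is log-concave?
\end{open}

\subsection{The mean-field flow}
Corollary~\ref{cor:gd} lets time go to infinity before $n$. In the opposite order, Remark~\ref{rem:meanfield} identifies the stable equilibria, but it does not prevent the flow from lingering near unstable ones.

\begin{open}
Does the Wasserstein gradient flow of $\|\mu-\pi\|^2$ converge to $\pi$ from every initial density?
\end{open}

\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}

Set $e=x/R$, $\delta=c/R$ and $\eta=(q-1)/(d-1)\leq\frac37$. Differentiating $k$ gives $\mathsf Lk(\cdot,y)=2\gamma R^{-2\gamma}\Phi_\delta(e-y/R)$, where
\[
\Phi_\delta(z)=(\delta^2+|z|^2)^{-q/2}\left[e\cdot z-\frac{q-1}q+\eta\,\frac{|\Pi z|^2}{\delta^2+|z|^2}\right].
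\]
This is a function of the two variables $e\cdot z$ and $|\Pi z|$, smooth and even in the second. It depends on $d$ only through $\eta\in[0,\frac37]$, so all constants below depend only on $\gamma$.

\subsubsection*{Step 1. The case $\delta=0$}
Let $t=|z|>0$ and let $\alpha$ be the angle between $z$ and $e$. Then
\[
\Phi_0=t^{-q}\Big[t\cos\alpha+\eta\sin^2\alpha-\frac{q-1}q\Big].
\]
The quantity $t\cos\alpha+\frac12\sin^2\alpha$ is at most $t$ if $t\geq1$, and at most $(1+t^2)/2$ if $t\leq1$. Since $q>2$, in both cases this bound is at most $(q-1+t^q)/q$, with equality only at $t=1$. As $\eta<\frac12$, it follows that $\Phi_0\leq1/q$, with equality only at $z=e$. This maximum is nondegenerate, because
\[
\Phi_0=\frac1q-\frac{q-1}2(t-1)^2-\frac{1-2\eta}2\alpha^2+O(|z-e|^3).
\]

\subsubsection*{Step 2. Small $\delta$}
For $|z|\leq\frac1{20}$, the bracket in the definition of $\Phi_\delta$ is at most
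\[
\frac1{20}-(q-1)\Big(\frac1q-\frac1{d-1}\Big)\leq\frac1{20}-\frac3{28}<0 .
\]
On $\{|z|\geq\frac1{20}\}$, the function $\Phi_0$ vanishes at infinity, and $\Phi_\delta-\Phi_0=O(\delta^2)$ in the $C^2$ norm. For small $\delta$, the function $\Phi_\delta$ therefore has a unique global maximizer $z_*=e+O(\delta^2)$, its maximum $M$ is at least $\frac15$, and
\[
M-\Phi_\delta(z)\geq C^{-1}|z-z_*|^2\qquad\text{for }|z-e|\leq1 .
\]
Let $y_*=R(e-z_*)$. Then $|y_*|\leq C\delta c\leq c$ for small $\delta$. This proves (a) and $\Psi\geq0$.

\subsubsection*{Step 3. Upper bounds}
For complex $z$ with $|z-e|\leq\frac14$, the real part of $\delta^2+\sum_az_a^2$ is at least $\frac7{16}$. So $M-\Phi_\delta$ extends to a bounded holomorphic function on this ball. It vanishes together with its gradient at $z_*$, and $|z_*-e|\leq\frac1{16}$ for small $\delta$. The Schwarz lemma on complex lines through $z_*$ gives $|M-\Phi_\delta(z)|\leq C|z-z_*|^2$ for $|z-e|<\frac18$. This proves (b), and also (c) for $|y|<R/8$. For real $y$ with $|y|\geq R/8$, the bound $|\Phi_\delta|\leq C\delta^{-q}$ gives $\Psi(y)\leq Cc^{-q}|y|^{2+q}$, which proves (c). \qed

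\section{Proofs of Lemmas~\ref{lem:collective} and~\ref{lem:cutoff}}\label{app:fourier}

By \eqref{eq:mixture}, we have $k(x,y)=\int e^{\mathrm i\xi\cdot(x-y)}\kappa(\xi)\diff\xi$, where $\kappa$ is the mixture of the densities of $\mathcal N(0,2\tau I_d)$ with weight $\tau^{\gamma-1}e^{-c^2\tau}/\Gamma(\gamma)$. Thus $\kappa\geq C^{-1}$ on the unit ball, and
\[
\|\nu\|^2=\int|\hat\nu|^2\kappa\diff\xi,\qquad \int e^{c|\xi|/2}\kappa\diff\xi<\infty .
\]
The last bound follows from $\frac c2|\xi|\leq\frac{c^2\tau}2+\frac{|\xi|^2}{8\tau}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sup}
\sup_x\|\nabla^2f(x)\|_{\mathrm{op}}\leq\int|\xi|^2|\hat\nu|\kappa\diff\xi\leq C\|\nu\| .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:collective}]
Let $\mathcal I=\{j:|x_j|\leq R_1\}$, and let $H$ be the block-diagonal matrix with blocks $\nabla^2f(x_j)$, $j\in\mathcal I$. Choose $\xi_0$ with $1\leq\xi_0\leq C\log n$ and $\int_{|\xi|>\xi_0}|\xi|^2\kappa\diff\xi\leq n^{-2}$. Let $D=\lceil e^2\xi_0R_1\rceil$, so that $\log n\leq D\leq CR_1^2$.

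Consider the vectors $v=(v_j)_{j\in\mathcal I}$ such that $\sum_jv_j\cdot\nabla Q(x_j)=0$ for every polynomial $Q$ of degree at most $D$. They form a subspace of codimension at most $(D+1)^d$. For such $v$, extended by zero, the last term of \eqref{eq:hessian} equals
\[
\frac1n\int\Big|\sum_{j\in\mathcal I}(\xi\cdot v_j)e^{\mathrm i\xi\cdot x_j}\Big|^2\kappa(\xi)\diff\xi .
\]
The inner sum is always at most $|\xi|\sqrt n\,|v|$ in modulus. It does not change if we subtract from the exponential its Taylor polynomial of degree $D-1$. For $|\xi|\leq\xi_0$ the Taylor remainder is at most $(\xi_0R_1)^D/D!\leq e^{-D}\leq1/n$, so the sum is then at most $|\xi||v|/\sqrt n$. The whole term is therefore at most $Cn^{-2}|v|^2$.

Since $\lambda+\varepsilon\leq2n^{-2}$, stability gives $v^\top Hv\geq-Cn^{-2}|v|^2$ on this subspace. By the min-max principle, $H$ has at most $(D+1)^d$ eigenvalues below $-Cn^{-2}$. By \eqref{eq:sup}, each of them is at least $-C\|\nu\|$. As $H$ has at most $nd$ eigenvalues in all, $\tr H_-\leq CR_1^{2d}\|\nu\|+C/n$.
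\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
We use the classical cutoffs built by repeated convolution \cite[Section~1.4]{Hor83}. Let $m=d+1+\lceil\log n\rceil$ and $R_0=C_0m$, where $C_0\geq1+C_*c$ is a large constant. Rescale a fixed smooth probability density supported in the unit ball to a density $\varphi$ supported in the ball of radius $R_0/(2m)$. Let $\chi$ be the indicator function of $\{|x|\leq3R_0/2\}$ convolved $m$ times with $\varphi$.

Let $u\in\R^d$ be a unit vector and $j\leq m$. Placing one derivative on each of $j$ copies of $\varphi$ gives $|\partial_u^j\chi|\leq(Cm/R_0)^j$. On the support of $\chi$, the Cauchy estimates give $|\partial_u^jg|\leq Nj!\,R_0^{-j}\leq N(m/R_0)^j$. By the Leibniz rule,
\[
|\partial_u^m(g\chi)|\leq N\Big(\frac{C+1}{C_0}\Big)^m\leq Ne^{-m}\leq\frac Nn
\]
once $C_0\geq e(C+1)$. Taking $u=\xi/|\xi|$, we get $|\widehat{g\chi}(\xi)|\leq CNR_0^d\min\{1,n^{-1}|\xi|^{-m}\}$. Since $|\hat\nu|\leq2$ and $m\geq d+1$, Fourier inversion gives
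\[
\Big|\int g\chi\diff\nu\Big|\leq CNR_0^d\Big(\int_{|\xi|\leq1}|\hat\nu|\diff\xi+\frac1n\Big)\leq CNR_0^d\,\err .\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:gd}}\label{app:gd}

Up to an additive constant,
\[
\F_\lambda=\frac1{2n}\sum_{i,j}k(x_i,x_j)-\sum_i\int k(x_i,y)\diff\pi(y)+\frac\lambda2\sum_i|x_i|^2 .
\]
As a function of $x-y$, the kernel extends to a bounded holomorphic function on $\{|\mathrm{Im}(x-y)|<c/2\}$. Hence $\F_\lambda$ is real-analytic. For $\ell=2,3$ we have $\frac1n\sum_{i,j}|v_i-v_j|^\ell\leq2^\ell|v|^\ell$. So the gradient and the Hessian of $\F_\lambda$ are $L'$-Lipschitz for some $1\leq L'\lesssim1$.

For a real-analytic function with an $L$-Lipschitz gradient, the iterates of gradient descent with a fixed step size below $1/L$ either tend to infinity or converge to a critical point \cite{AMA05}. When $\lambda>0$ the first case is excluded, because $\F_\lambda$ is coercive and decreases along the iterates. The set of initializations whose limit has a negative Hessian eigenvalue has measure zero \cite{LPP19}. For all other initializations the limit is $0$-stable, which proves (1).

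Consider now a non-negative function on $\R^{nd}$ with $L'$-Lipschitz gradient and Hessian, an initial value at most $F_0$, and $0<\varepsilon'\leq L'$. By \cite[Theorem~3]{JGN17}, with probability at least $1-\delta$, perturbed gradient descent returns a point where the gradient has norm at most $\varepsilon'$ and the Hessian is at least $-\sqrt{L'\varepsilon'}\,I$. It uses
\[
O\left(\frac{L'F_0}{\varepsilon'^2}\log^4\frac{ndL'F_0}{\varepsilon'^2\delta}\right)
\]
iterations. In our case we may take $F_0\lesssim n$. With $\varepsilon'=\lambda^2/(64L')$, the output is $\lambda/8$-stable, which proves (2). \qed

\begin{thebibliography}{AKSG19}

\bibitem[AKSG19]{AKSG19} M.~Arbel, A.~Korba, A.~Salim, and A.~Gretton. Maximum mean discrepancy gradient flow. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[AMA05]{AMA05} P.-A.~Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.

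\bibitem[Bar90]{Bar90} A.~D.~Barbour. Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields}, 84:297--322, 1990.

\bibitem[BL25]{BL25} R.~Balestriero and Y.~LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

\bibitem[BV23]{BV23} S.~Boufad\`ene and F.-X.~Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.

\bibitem[CCCF26]{CCCF26} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. Preprint, 2026.

\bibitem[CKK+25]{CKK25} Z.~Chen, T.~Karvonen, H.~Kanagawa, F.-X.~Briol, and C.~J.~Oates. Stationary MMD points. arXiv:2505.20754, 2025.

\bibitem[CS24]{CS24} G.~Cozzi and F.~Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. arXiv:2405.06313, 2024.

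\bibitem[GBR+12]{GBR12} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem[GLPR23]{GLPR23} B.~Geshkovski, C.~Letrouit, Y.~Polyanskiy, and P.~Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794, 2023.

\bibitem[H\"or83]{Hor83} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem[JGN+17]{JGN17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M.~Kakade, and M.~I.~Jordan. How to escape saddle points efficiently. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[LKS26]{LKS26} T.~J.~Logarajah, J.~Knoblauch, and L.~Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

\bibitem[LPP+19]{LPP19} J.~D.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I.~Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.

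\bibitem[RSW26]{RSW26} M.~Rosenzweig, D.~Slep\v{c}ev, and L.~Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.

\bibitem[TBGS18]{TBGS18} I.~Tolstikhin, O.~Bousquet, S.~Gelly, and B.~Sch\"olkopf. Wasserstein auto-encoders. In \emph{International Conference on Learning Representations}, 2018.

\bibitem[XKS22]{XKS22} L.~Xu, A.~Korba, and D.~Slep\v{c}ev. Accurate quantization of measures via interacting particle-based optimization. In \emph{International Conference on Machine Learning}, 2022.

\end{thebibliography}

\end{document}
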